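# The Inertia Margin of Distributed Adaptive Attitude Tracking with Neighbors' Accelerations

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper asks how much inertia uncertainty a group of spacecraft can tolerate when each feeds forward the weighted average of its neighbors' accelerations, as in the adaptive controllers of Li and Duan. On every graph with a spanning tree and a cycle, those controllers are shown to produce unbounded torque in finite time from an open set of initial states. All smooth, finite-dimensional, time-invariant controllers whose torques depend on accelerations only through this average are then considered. They are required to be well posed and to track, from every initial state, every reference with bounded attitude, rate and acceleration. On a leader-rooted graph with relative inertia error below $\varepsilon$, this is possible if and only if $\varepsilon\le(1-\rho)/(1+\rho)$, where $\rho$ is the spectral radius of the followers' normalized adjacency matrix. The least amplification of the leader's acceleration is also determined, and one distributed controller attains both limits. If the neighbors' accelerations are available separately, no smooth graph-independent protocol without exchanged controller states meets the requirement on all leader-rooted graphs, for any $\varepsilon>0$. Exchanging one scalar suffices, even with no inertia bounds.

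## 1 Introduction

Tracking a moving leader that only some agents observe is a basic task in the cooperative control of mechanical systems. Leaderless synchronization of uncertain Euler–Lagrange systems needs no acceleration information [2]. Exact tracking is harder, because each follower must reproduce an acceleration that it may be unable to see or predict.

Leaders generated by a dynamic model are treated in [3, 4]. More general leaders are handled in [5, 6] with signum terms in the torque or in the controller dynamics. A third approach, used for known dynamics in [7], feeds forward the neighbors' highest derivatives. Li and Duan [1] combine it with the adaptive law of Slotine and Li [8], and state synchronization and tracking theorems for unknown inertias on general directed graphs. On a graph with a cycle, however, such inputs depend on one another instantaneously. A hierarchical decomposition of the graph is used in [9] to avoid mutual dependence of inputs. The closest works are [10, 11], which treat the algebraic loop for uncertain linear agents and give sufficient conditions for particular adaptive laws to be well posed.

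The question considered here is how much inertia uncertainty *any* controller with the information pattern of [1] can tolerate. The controllers of [1] are first shown to break down when the graph has a cycle (Theorems 1 and 2). The main result, Theorem 3, gives the exact uncertainty margin and the least acceleration amplification on every leader-rooted graph. Unlike the conditions in [10, 11], its condition is necessary as well as sufficient. Necessity holds for all smooth, finite-dimensional, time-invariant controllers that feed forward only the averaged acceleration and must work from every initial state, even if they know the graph and all the states. Theorems 4 and 5 show that, with separate access to the neighbors' accelerations, a graph-independent design of this kind needs an additional message, and that one scalar is enough.

Section 2 collects the model and the graph facts. Section 3 analyzes the controllers of [1], and Section 4 treats general tracking controllers. Examples are evaluated in Section 5, and conclusions are drawn in Section 6.

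Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, $\rho(\cdot)$ is the spectral radius, and $\operatorname{adj}$ is the adjugate. The symbol $\otimes$ is the Kronecker product, $\mathbf 1$ is the vector of ones, and $S(x)y=x\times y$.

## 2 Preliminaries and Problem Formulation

Spacecraft $i\in\{1,\dots,N\}$ has a constant inertia matrix $J_i=J_i^T>0$ and modified Rodrigues parameters $\sigma_i\in\mathbf R^3$. Its dynamics are $J_i\dot\omega_i=-\omega_i\times J_i\omega_i+u_i$ and $\dot\sigma_i=G(\sigma_i)\omega_i$, where
$$G(\sigma)=\tfrac14\big((1-\sigma^T\sigma)I+2S(\sigma)+2\sigma\sigma^T\big).$$
With $G_i=G(\sigma_i)$, this becomes
$$H_i\ddot\sigma_i+C_i\dot\sigma_i=G_i^{-T}u_i,\tag{1}$$
$$H_i=G_i^{-T}J_iG_i^{-1},\qquad C_i=-H_i\dot G_iG_i^{-1}-G_i^{-T}S(J_i\omega_i)G_i^{-1}.$$
These standard formulas differ from those printed in [1] by one sign in $G$ and one in $C_i$. A hat on $H_i$ or $C_i$ means that $J_i$ is replaced by a symmetric estimate $\hat J_i$.

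**Property 1.** $G^TG=\frac1{16}(1+\sigma^T\sigma)^2I$. Hence $H_i>0$, and $B_i=H_i^{-1}\hat H_i$ satisfies $\|B_i\|=\|J_i^{-1}\hat J_i\|$.

**Property 2.** $\dot H_i-2C_i$ is skew symmetric.

**Property 3.** Let $\theta_i\in\mathbf R^6$ list the independent entries of $J_i$, and define $L(y)$ by $J_iy=L(y)\theta_i$. It has rank three for $y\ne0$. Then $H_iy+C_iv=Y(\sigma_i,\dot\sigma_i,v,y)\theta_i$, where $y$ enters the regressor $Y$ only through the term $G_i^{-T}L(G_i^{-1}y)$.

The leader, if present, is node $0$, with attitude $\sigma_0$. Let $a_{ij}>0$ if $j\ne i$ is a parent of $i$, meaning that $i$ observes $j$, and let $a_{ij}=0$ otherwise. Every spacecraft has a parent. Put
$$p_{ij}=\frac{a_{ij}}{\sum_{k=0}^Na_{ik}},\qquad \sigma_i^d=\sum_{j=0}^Np_{ij}\sigma_j,\qquad P=(p_{ij})_{i,j=1}^N,\qquad b=(p_{i0})_{i=1}^N,$$
and write $\rho=\rho(P)$. Two kinds of graph occur.

- A *leaderless* graph has $b=0$ and a directed spanning tree. Then $\rho=1$, and the graph has a cycle.
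- A *rooted* graph has a directed path from the leader to every spacecraft. Then $\rho<1$, and $\rho>0$ exactly when there is a cycle.

A reference is *admissible* if it is $C^\infty$ and $\sigma_0,\dot\sigma_0,\ddot\sigma_0$ are bounded. Symbols such as $\sigma$ and $\theta$ denote vectors stacked over $i=1,\dots,N$.

**Lemma 1** (Perron–Frobenius [12]). The spectral radius of a nonnegative matrix is an eigenvalue with nonnegative right and left eigenvectors $r,l$. If it is attained on the diagonal block of exactly one strongly connected component $\mathcal S$, then it is simple and $r_il_i>0$ on $\mathcal S$. Decreasing a positive entry of an irreducible nonnegative matrix, while keeping it nonnegative, strictly decreases the spectral radius.

## 3 Breakdown of Distributed Adaptive Attitude Synchronization

Let $\Lambda_i,K_i,\Gamma_i$ be symmetric positive-definite gains, and set
$$e_i=\sigma_i-\sigma_i^d,\quad s_i=\dot e_i+\Lambda_ie_i,\quad v_i=\dot\sigma_i^d-\Lambda_ie_i,\quad Y_i=Y(\sigma_i,\dot\sigma_i,v_i,\dot v_i).$$
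With or without a leader, the controller of [1] is
$$u_i=G_i^T(Y_i\hat\theta_i-K_is_i),\tag{2}$$
$$\dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i.\tag{3}$$
It gives $H_i\dot s_i+C_is_i+K_is_i=Y_i(\hat\theta_i-\theta_i)$. Taking $W_i=\frac12(\hat\theta_i-\theta_i)^T\Gamma_i^{-1}(\hat\theta_i-\theta_i)$ and using Property 2 yields
$$\frac{d}{dt}\Big(\tfrac12s_i^TH_is_i+W_i\Big)=-s_i^TK_is_i.\tag{4}$$

**Lemma 2.** Let the graph be rooted and let $\sigma_0,\dot\sigma_0,\ddot\sigma_0$ be bounded. Suppose that (4) holds on $[0,T)$ with functions $W_i$ that are bounded below. Then $W_i,\sigma,\dot\sigma$ are bounded, and $s,e,\dot e\in L^2$. If moreover $T=\infty$ and $\ddot\sigma$ is bounded, then $\sigma_i-\sigma_0\to0$ and $\dot\sigma_i-\dot\sigma_0\to0$.

**Proof.** By (4), $W_i$ and $s_i^TH_is_i$ are bounded and $s\in L^2$. Since $\dot e_i=-\Lambda_ie_i+s_i$, the error $e$ is bounded and $e,\dot e\in L^2$. The identity $\sigma-\mathbf 1\otimes\sigma_0=((I-P)^{-1}\otimes I)e$ bounds $\sigma$. Thus $H_i$ is uniformly positive definite, which bounds $s$ and $\dot\sigma$. Under the last hypothesis $\dot s$ is bounded, so $s\to0$ by Barbalat's lemma, and then $e,\dot e\to0$. ∎

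Identity (4) holds only while a solution exists. Substituting (2) into (1) gives
$$\ddot\sigma_i-B_i\ddot\sigma_i^d=g_i,\qquad g_i=H_i^{-1}\big(\hat C_iv_i-C_i\dot\sigma_i-\hat H_i\Lambda_i\dot e_i-K_is_i\big).\tag{5}$$
The accelerations are therefore uniquely determined only where $\delta=\det M\neq0$, with
$$M=I-\operatorname{diag}(B_i)(P\otimes I_3).$$

**Theorem 1.** Let the graph be leaderless, or let it be rooted with a cycle and $\sigma_0\equiv0$. Fix any inertias and gains. Every neighborhood of the state $(\sigma,\dot\sigma,\hat\theta)=(0,0,\theta/\rho)$ contains a nonempty open set of initial states with $\delta\ne0$ from which the solution of (1)–(3) ends at a finite time $T$, with
$$\liminf_{t\uparrow T}\sqrt{T-t}\,\|u(t)\|>0.$$

**Proof.** Let $z=(\sigma,\dot\sigma,\hat\theta)$. Since $\delta\ddot\sigma=\operatorname{adj}(M)g$ and (3) is affine in $\ddot\sigma$, the closed loop has the form $\delta\dot z=X(z)$ with $X$ smooth. Write $X\delta$ for the derivative of $\delta$ along $X$. The first three steps construct a point $z_*$, as close as desired to $(0,0,\theta/\rho)$, at which $\delta=0$ and $X\delta<0$.

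*Step 1: the estimates.* Choose a strongly connected component $\mathcal S$ on which $\rho$ is attained, and number the nodes so that $1\in\mathcal S$. Define $D=\operatorname{diag}(c_i)$ as follows.

- In the rooted case, $c_i=1/\rho$ on $\mathcal S$, and $c_i$ is slightly smaller elsewhere.
- In the leaderless case, $c_1=1+\tau$ and $c_i=1/(1+\tau p_{i1})$ for $i\ne1$, where $\tau\ge0$ is small. Then $DP$ fixes $(1+\tau,1,\dots,1)^T$, so it is diagonally similar to a stochastic matrix with the same graph as $P$.

In both cases $\rho(DP)=1$ is attained only on $\mathcal S$. Let $r,l$ be the eigenvectors of $DP$ from Lemma 1.

Let $n,n_2,n_3$ be a right-handed orthonormal eigenbasis of $J_1$, with eigenvalues $j_1,j_2,j_3$. For small $\gamma_2,\gamma_3>0$, take $\sigma=0$ and
$$\hat J_1=J_1\big(c_1I-\gamma_2n_2n_2^T-\gamma_3n_3n_3^T\big),\qquad \hat J_i=c_iJ_i\quad(i\ne1).$$
On $\mathbf R^N\otimes n$, the matrix $M$ acts as $I-DP$. On $\mathbf R^N\otimes n_k$ it acts in the same way with $c_1$ reduced by $\gamma_k$, and is nonsingular by Lemma 1. Hence $\delta=0$ and $\operatorname{adj}M=d\,(r\otimes n)(l\otimes n)^T$ for some $d\ne0$.

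*Step 2: the derivative of $\delta$.* Put $\beta=\sum_il_in^Tg_i$. Since $G(0)=I/4$, the components of $X$ at this point are
$$X\sigma=0,\qquad X\dot\sigma=d\beta\,r\otimes n,\qquad X\hat\theta_i=-16\,d\beta\,(Pr)_i\,\Gamma_iL(n)^Ts_i .$$
Jacobi's formula gives $X\delta=-d\sum_il_i(Pr)_i\,n^TJ_i^{-1}L(n)\,X\hat\theta_i$. Therefore
$$X\delta=16d^2\alpha\beta,\qquad \alpha=\sum_il_i(Pr)_i^2\,y_i^Ts_i,\qquad y_i=L(n)\Gamma_iL(n)^TJ_i^{-1}n\ne0 .$$

*Step 3: the velocities.* Here $e=0$ and $s=\dot e=((I-P)\otimes I)\dot\sigma$. In the rooted case, choose $\dot\sigma$ so that $s_1=\nu n$ and $s_i=0$ for $i\ne1$. For small $\nu>0$ one has $\alpha>0$ and
$$\beta=-\nu l_1\Big(\frac{n^TK_1n}{16j_1}+c_1n^T\Lambda_1n\Big)+O(\nu^2)<0 .$$

In the leaderless case, let $q$ be the left Perron vector of $P$. The linear form $\dot\sigma\mapsto\alpha$ vanishes identically only if $l_i(Pr)_i^2y_i=q_iy$ for all $i$ and some vector $y$. If this happens at $\tau=0$, then all $y_i$ with $q_i>0$ coincide. If it also happens at some $\tau>0$, then $l_i=q_i/(1+\tau p_{i1})^2$ up to a common factor. The first entry of $l^TDP=l^T$ then gives
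$$q_1=\sum_i\frac{q_ip_{i1}}{(1+\tau p_{i1})^3}<\sum_iq_ip_{i1}=q_1,$$
a contradiction. So an arbitrarily small $\tau\ge0$ can be fixed for which $\alpha\not\equiv0$.

Now take $\dot\sigma_i=\omega/4$ for all $i$, where $\omega=\nu(n_2+n_3)$ and $\nu>0$ is small. Then $s=0$, $\alpha=0$ and $\dot G_i\omega=0$, so
$$g_i=\tfrac14J_i^{-1}\big(\omega\times(\hat J_i-J_i)\omega\big),\qquad \frac{\partial\beta}{\partial\gamma_2}=\frac{l_1j_2\nu^2}{4j_1}\ne0 .$$
Choose $\gamma_2$ so that $\beta\ne0$. A small change of $\dot\sigma$ then makes $\alpha\beta<0$.

*Step 4: finite escape.* On a small ball around $z_*$ there are positive constants with
$$-k_2\le X\delta\le-k_1,\qquad \|X\|\le k_3,\qquad \|\operatorname{adj}(M)g\|\ge k_4.$$
Along a solution in this ball, $\frac d{dt}\delta^2=2X\delta$ and $\|\dot z\|\le-(k_3/k_1)\frac d{dt}|\delta|$. The path length is thus at most $(k_3/k_1)|\delta(z(0))|$.

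It follows that every solution starting close enough to $z_*$ with $\delta\neq0$ stays in the ball until $\delta$ vanishes at a finite time $T$. Such starting points exist because $X\delta\ne0$. Finally, $\delta^2\le2k_2(T-t)$ and $\|\ddot\sigma\|\ge k_4/|\delta|$, so (1) gives the claim. ∎

For a constant reference, loss of invertibility is typical throughout the region $\delta<0$.

**Theorem 2.** Let the graph be rooted and $\sigma_0$ constant, and fix any inertias and gains. For almost every initial state with $\delta<0$, the maximal solution of (1)–(3) in $\{\delta<0\}$ satisfies $\inf_t|\delta|=0$.

**Proof.** Suppose that $\inf_t|\delta|>0$. By Lemma 2 and (5), the solution is global and $\dot\sigma,\ddot\sigma\in L^2\cap L^\infty$. Hence $Y_i\in L^2$ and $\dot{\hat\theta}\in L^1$. The solution therefore converges to an equilibrium $(\mathbf 1\otimes\sigma_0,0,\hat\theta_\infty)$ with $\delta<0$.

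At such an equilibrium, (5) linearizes to $M\ddot y+M_1\dot y+M_0y=0$, where
$$M_0=\operatorname{diag}(H_i^{-1}K_i\Lambda_i)\big((I-P)\otimes I\big).$$
Since $\det M_0>0>\det M$, the polynomial $\det(M\lambda^2+M_1\lambda+M_0)$ has a positive root. By the center-stable manifold theorem [13], the forward orbits that remain in some neighborhood of this equilibrium lie in a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover all these equilibria. The initial state thus belongs to the union of the preimages of countably many null sets under the integer-time flow maps. These maps are local diffeomorphisms, so the union is null. ∎

**Remark 1.** Step 4 is the classical behavior at an impasse point [14]; the new part is that such points exist for all the stated graphs, inertias and gains. Consequently, Theorem 1 of [1] fails as a statement about all initial states on every leaderless graph, even arbitrarily near synchronized rest with exact estimates. Theorem 2 of [1] holds for all initial states exactly when the graph is acyclic, in which case $\delta\equiv1$ and Lemma 2 applies. No claim is made about the particular runs from $\hat\theta(0)=0$ simulated in [1].

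## 4 Limits of Distributed Adaptive Attitude Tracking

From now on the graph is rooted. Given nominal inertias $\bar J_i>0$ and numbers $0<\varepsilon_i<1$, define
$$\mathcal J_i=\{J=J^T:\|\bar J_i^{-1}J-I\|<\varepsilon_i\},\qquad \kappa_i=\frac{1+\varepsilon_i}{1-\varepsilon_i},\qquad \mathcal K=\operatorname{diag}(\kappa_i).\tag{6}$$
Each $\mathcal J_i$ is bounded, open and convex. Its members are nonsingular, and hence positive definite. Writing them as $\bar J_i(I+\Delta)$ shows that
$$\|J^{-1}J'\|<\kappa_i\qquad\text{for all }J,J'\in\mathcal J_i.\tag{7}$$

A *smooth controller* has the form
$$u_i=F_i(x,w,\ddot\sigma),\qquad \dot\eta=f(x,w,\ddot\sigma),\qquad x=(\eta,\sigma_0,\dot\sigma_0,\sigma,\dot\sigma),\quad w=\ddot\sigma_0 .$$
Here $F_i$ is $C^1$, $f$ is locally Lipschitz, and $\eta$ ranges over a closed subset $\mathcal Z$ of a Euclidean space. None of these depends on the true inertias. The controller is *averaging* if $F_i=F_i(x,\ddot\sigma_i^d)$. This class contains (2)–(3), and it allows arbitrary locally Lipschitz observers and estimators, including centralized ones.

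**Definition 1.** A smooth controller *solves the tracking problem* if the following hold for all $J_i\in\mathcal J_i$.

1. For every $(x,w)$ with $\eta\in\mathcal Z$, the loop equations $H_i\ddot\sigma_i+C_i\dot\sigma_i=G_i^{-T}F_i$ have exactly one solution $\ddot\sigma=\Phi(x,w)$, and their Jacobian in $\ddot\sigma$ is nonsingular there.
2. For every initial state and admissible reference, the solution is global and bounded, keeps $\eta$ in $\mathcal Z$, and satisfies $\sigma_i-\sigma_0\to0$ and $\dot\sigma_i-\dot\sigma_0\to0$.

By the implicit function theorem, $\Phi$ is locally the restriction of a $C^1$ map. The *amplification* at spacecraft $i$ is
$$\mu_i=\sup\|\partial\Phi_i/\partial w\|,$$
where the supremum is over the inertias, $x$ and $w$.

The next lemma shows that every successful controller has a state in which it has learned the inertias, whether or not it contains an estimator. The first part of the proof adapts the locking-sequence argument of Blum and Blum [15] from inductive inference.

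**Lemma 3.** Suppose that a smooth controller solves the tracking problem, and fix $J_i\in\mathcal J_i$. There is a state $x_*$, with all attitudes and rates zero, such that
$$F_i(x_*,w,\mathbf 1\otimes w)=4J_iw\qquad\text{for all }i\text{ and }\|w\|\le1 .\tag{8}$$

**Proof.** Call a $C^\infty$ map $\varphi:[0,T]\to\mathbf R^3$ a *maneuver* if it vanishes near both ends and $\|\varphi\|,\|\dot\varphi\|,\|\ddot\varphi\|\le1$. An *extension* is obtained by appending another maneuver. Fix an initial state with $\sigma_0=\dot\sigma_0=0$, and call $\max_i\|\sigma_i-\sigma_0\|$ the error.

For each $k\ge1$, every maneuver has an extension $\varphi'$ of duration at least $k$ with the following property: on every further extension, the error is at most $1/k$ after the end of $\varphi'$. Otherwise one could keep appending, alternately, a rest of duration $k$ and a maneuver during which the error exceeds $1/k$. This would produce an admissible reference that is not tracked.

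Applying this for $k=1,2,\dots$ gives nested maneuvers with durations $T_k\ge k$. Their union is an admissible reference, so the states $x(T_k)$ are bounded. Let $x_*$ be a limit point. By time invariance and continuous dependence on the initial state, every maneuver started from $x_*$ is followed with zero error. In particular, all attitudes and rates vanish at $x_*$, and $\Phi(x(t),\ddot\varphi(t))=\mathbf 1\otimes\ddot\varphi(t)$ along every such maneuver.

Choose a scalar $C^\infty$ function $\phi$ supported in $(0,1)$ with $\max|\ddot\phi|=\ddot\phi(t_0)=1$. For $\|w\|\le1$, apply the maneuver $m^{-2}\phi(mt)w$ on $[0,1/m]$. At time $t_0/m$ its acceleration is $w$. The state at that time tends to $x_*$ as $m\to\infty$, because the vector field is bounded near $x_*$ for these inputs. Thus $\Phi(x_*,w)=\mathbf 1\otimes w$. Since $G(0)=I/4$, equation (1) gives (8). ∎

To construct a controller, keep the torque (2) and change the estimator. Let $\Theta_i\subset\mathbf R^6$ be the parameter set corresponding to $\mathcal J_i$, and put
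$$\hat\theta_i=\nabla\psi_i(\eta_i),\qquad \dot\eta_i=-Y_i^Ts_i,\qquad \psi_i(\eta)=\log\int_{\Theta_i}e^{\eta^T\vartheta}\,d\vartheta,\tag{9}$$
with $\eta_i\in\mathbf R^6$. This is an adaptation law of mirror-descent type [16]. Restricting the estimates to keep a loop solvable is an idea from [10, 11]. Controller (2), (9) is averaging, distributed and real analytic.

**Theorem 3.** On a rooted graph with uncertainty sets (6), an averaging smooth controller that solves the tracking problem exists if and only if
$$\rho(\mathcal KP)\le1 .\tag{10}$$
Every such controller satisfies $\mu_i\ge\mu_i^*$ for all $i$, where
$$\mu^*=\sum_{k\ge0}(\mathcal KP)^k\mathcal Kb\in(0,\infty]^N .$$
When (10) holds, controller (2), (9) solves the problem for all gains and has $\mu_i=\mu_i^*$ for all $i$.

**Proof.** *Necessity and the lower bound.* Suppose that an averaging controller solves the problem. For $0\le\lambda<1$, let
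$$D=\operatorname{diag}(c_i)=(1-\lambda)I+\lambda\mathcal K.$$
Since $1\le c_i<\kappa_i$, there are scalar multiples $J_i$ of $\bar J_i$ such that both $J_i$ and $J_i/c_i$ belong to $\mathcal J_i$.

Apply Lemma 3 to the inertias $J_i$. Because $\sum_{j=0}^Np_{ij}=1$, it gives $F_i(x_*,y)=4J_iy$ for $\|y\|\le1$. Now consider the same state with the inertias $J_i/c_i$. For small accelerations the loop equations are exactly $\ddot\sigma_i=c_i\ddot\sigma_i^d$, that is,
$$\big((I-DP)\otimes I\big)\ddot\sigma=Db\otimes w .\tag{11}$$
If $\rho(DP)=1$, Lemma 1 provides a whole segment of solutions for $w=0$, contrary to Definition 1. Since $\rho(DP)$ is continuous in $\lambda$ and is less than one at $\lambda=0$, it is less than one for all $\lambda<1$. Letting $\lambda\uparrow1$ proves (10).

Equation (11) also gives $\mu_i\ge\big[\sum_k(DP)^kDb\big]_i$. Monotone convergence as $\lambda\uparrow1$ yields $\mu_i\ge\mu_i^*$.

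*Sufficiency and the upper bound.* Assume (10) and use (2), (9). The vector $\nabla\psi_i(\eta_i)$ is the mean of a probability density on the open convex set $\Theta_i$, so $\hat J_i\in\mathcal J_i$. By Property 1 and (7), on each compact set of values of $\eta$ there is a $\lambda<1$ such that $\|B_i\|\le\lambda\kappa_i$ at all attitudes.

The Neumann series for $M^{-1}$ is then dominated, block by block, by the convergent series $\sum_k(\lambda\mathcal KP)^k$. This proves the first requirement of Definition 1. Since $\partial\Phi/\partial w=M^{-1}\operatorname{diag}(B_i)(b\otimes I)$, it also proves $\mu_i\le\mu_i^*$.

For the second requirement, let
$$W_i=\psi_i(\eta_i)-\theta_i^T\eta_i=\log\int_{\Theta_i}e^{\eta_i^T(\vartheta-\theta_i)}d\vartheta .$$
The set $\Theta_i$ contains a ball of some radius $3R$ about $\theta_i$. Integrating only over the ball of radius $R$ about $\theta_i+2R\eta_i/\|\eta_i\|$ gives $W_i\ge R\|\eta_i\|-\text{const}$. Moreover $\dot W_i=-(\hat\theta_i-\theta_i)^TY_i^Ts_i$, so (4) holds.

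Lemma 2 now bounds $\eta,\sigma,\dot\sigma$, and the solution is global. Boundedness of $\eta$ bounds $M^{-1}$, and hence $\ddot\sigma$ by (5). The last part of Lemma 2 gives tracking. ∎

**Remark 2.** If all $\varepsilon_i$ equal $\varepsilon$, condition (10) reads
$$\varepsilon\le\varepsilon^*=\frac{1-\rho}{1+\rho}.$$
In this case $\mu_i^*=\mathbf E\,\kappa^{\tau_i}$, where $\kappa=(1+\varepsilon)/(1-\varepsilon)$ and $\tau_i$ is the number of steps that the random walk with probabilities $p_{ij}$ needs to reach the leader from $i$.

The state $x_*$ has a physical meaning, since it is a limit of states reached from an arbitrary initialization. Equation (11) describes a formation that has adapted, has come to rest, and has then become lighter.

**Remark 3.** The necessity part does not cover non-Lipschitz laws, unbounded time-varying gains, instantaneous relaying of $\ddot\sigma_0$, or schemes that need only work from one initialization.

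It does extend to torques $F_i(x,\ddot\sigma_i^d,\ddot\sigma_i)$ that use the spacecraft's own acceleration, provided that the loop must remain well posed when this reading is attenuated by arbitrary factors in $(0,1]$. Indeed, Lemma 3 gives $F_i(x_*,y,y)=4J_iy$, so the segment of solutions found in the proof persists with the factors $1/c_i$.

Suppose next that each spacecraft receives its parents' accelerations separately. A designer who knows the graph can then discard edges to make it acyclic, so the question is what can be done without that knowledge.

**Definition 2.** A *message-free protocol* gives spacecraft $i$ a private state $\eta_i$ in a closed set $\mathcal Z_i$. Its torque ($C^1$) and the rate $\dot\eta_i$ (locally Lipschitz) are functions of $(\eta_i,\sigma_i,\dot\sigma_i)$ and of $(\sigma_j,\dot\sigma_j,\ddot\sigma_j)$ for its parents $j$. These functions and $\mathcal Z_i$ may depend on $i$ and on the labels and weights of its parents, but on nothing else about the graph, including $N$.

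**Theorem 4.** Let all spacecraft have the same uncertainty set (6), with any $\bar J>0$ and $0<\varepsilon<1$. No message-free protocol solves the tracking problem on every rooted graph.

**Proof.** Suppose that one does. For $N\ge4$ and $\{j,k\}=\{2,3\}$, let $\mathcal G_{N,j}$ be the rooted graph with unit weights and edges
$$0\to k\to1\to4\to\cdots\to N\to j\to1 .$$
Spacecraft 1 has parents 2 and 3, and therefore the same law, in all these graphs.

Apply Lemma 3 to $\mathcal G_{4,2}$ with all inertias equal to $\bar J$. Let $\eta_1^*$ be the resulting private state of spacecraft 1. At this state, with all attitudes, rates and accelerations zero, (8) gives
$$F_1=0,\qquad E_2+E_3=I,\qquad\text{where } E_j=(4\bar J)^{-1}\,\partial F_1/\partial\ddot\sigma_j .$$
The real $3\times3$ matrix $E_2$ has a real eigenvalue. Hence, for some $j\in\{2,3\}$, there are $\lambda\ge\frac12$ and $n\ne0$ with $E_jn=\lambda n$. Choose $N$ so large that $\bar J/c$ lies in the uncertainty set, where $c=\lambda^{-1/(N-2)}$.

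Apply Lemma 3 to $\mathcal G_{N,j}$ with all inertias equal to $\bar J$, and replace $\eta_1$ in the resulting state by $\eta_1^*$. Then give the $N-2$ spacecraft $4,\dots,N,j$ the inertia $\bar J/c$.

For $w=0$, zero accelerations solve the loop equations. Their linearization states that $\ddot\sigma_k=0$, that $\ddot\sigma_1=E_j\ddot\sigma_j$, and that each of the $N-2$ modified spacecraft multiplies its parent's acceleration by $c$. Since $\lambda c^{N-2}=1$, it has a solution with $\ddot\sigma_1=n$. The Jacobian is singular, contrary to Definition 1. ∎

Now let spacecraft $i$ also transmit one scalar $h_i$, with $h_0=0$. As in loop-free routing [17], these scalars serve as heights that orient the graph. Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. With $j,k$ ranging over the parents of $i$ and $\chi_{ij}=\chi(h_i-h_j)$, define
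$$\dot h_i=1-\sum_jp_{ij}(h_i-h_j),\qquad \pi_{ij}=\frac{\chi_{ij}}{\sum_k\chi_{ik}+\prod_k(1-\chi_{ik})},\tag{12}$$
$$\ddot\xi_i+2\dot\xi_i+\xi_i=\sum_j\pi_{ij}(\ddot\sigma_j+2\dot\sigma_j+\sigma_j).\tag{13}$$
The denominator in (12) is always positive. Each spacecraft applies (2) and (3) with $\xi_i$ in place of $\sigma_i^d$.

**Theorem 5.** This $C^\infty$ controller meets both requirements of Definition 1 on every rooted graph, for all positive-definite inertias and all gains, with no restriction on its initial state.

**Proof.** The torque $u_i$ is affine in the accelerations, and it involves $\ddot\sigma_j$ only if $h_i-h_j>\frac13$. When the spacecraft are ordered by height, the loop equations are block triangular with diagonal blocks $H_i$. This proves the first requirement.

The heights obey $\dot h=\mathbf 1-(I-P)h$, which is exponentially stable. Let $[0,T)$ be the maximal interval of a solution, and let $\bar h=\lim_{t\uparrow T}h(t)$. On some interval $[t_0,T)$, the condition $\pi_{ij}\ne0$ implies $\bar h_j<\bar h_i$.

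Argue on this interval by induction in increasing order of $\bar h_i$. The leader and the earlier spacecraft have bounded attitudes, rates and accelerations, so (13) bounds $\xi_i,\dot\xi_i,\ddot\xi_i$. Lemma 2, applied to one spacecraft with leader $\xi_i$, bounds $\sigma_i,\dot\sigma_i,\hat\theta_i$. Equations (1) and (2) then bound $\ddot\sigma_i$. Thus $T=\infty$, and Lemma 2 gives $\sigma_i-\xi_i\to0$ and $\dot\sigma_i-\dot\xi_i\to0$.

The limit satisfies $\sum_jp_{ij}(\bar h_i-\bar h_j)=1$, so each $i$ has a parent $j$ with $\bar h_i-\bar h_j\ge1$. For large $t$ the product in (12) therefore vanishes, and $\sum_j\pi_{ij}=1$. Put
$$y_j=\sigma_j-\sigma_0,\qquad z_i=\xi_i-\sigma_0,\qquad \zeta_i=\dot z_i+z_i-\sum_j\pi_{ij}(\dot y_j+y_j).$$
Then (13) gives $\dot\zeta_i+\zeta_i=-\sum_j\dot\pi_{ij}(\dot y_j+y_j)$, where the $\dot\pi_{ij}$ are bounded. If $y_j,\dot y_j\to0$ for the earlier spacecraft, then $\zeta_i\to0$. It follows that $z_i,\dot z_i\to0$, and hence $y_i,\dot y_i\to0$. The same induction completes the proof. ∎

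## 5 Numerical Examples

The values in this section are evaluated from the formulas above and involve no simulation.

Consider first the six spacecraft of [1], with unit weights. The parents of spacecraft 1 are $0,4,5,6$. The parent sets of spacecraft $2,\dots,6$ are $\{1\}$, $\{1,2\}$, $\{1\}$, $\{4\}$ and $\{5\}$. There are three cycles, all through node 1, and
$$\det(I-cP)=1-\tfrac14(c^2+c^3+c^4).$$
Thus $1/\rho\approx1.0995$, and the margin is $\varepsilon^*\approx4.74\%$. Below the margin,
$$\mu_1^*=\frac{\kappa}{4-\kappa^2-\kappa^3-\kappa^4},\qquad \mu_6^*=\kappa^3\mu_1^* .$$
At $\varepsilon=4\%$ these equal about $6.10$ and $7.75$.

For the original law (2)–(3), the estimates $\hat\theta_i=c\,\theta_i$ give $\delta=\det(I-cP)^3$ at all attitudes. This is negative for $c\ge1.1$. A common overestimate of ten percent therefore already lies in the region covered by Theorem 2.

Consider next the chain $0\to1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow N$ with unit weights and $N\ge2$. The vector with entries $\sin\frac{i\pi}{2N}$ is a positive eigenvector of $P$, so
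$$\rho=\cos\frac{\pi}{2N},\qquad \varepsilon^*=\tan^2\frac{\pi}{4N}.$$
For ten spacecraft the margin is about $0.62\%$. Deleting the backward edges gives $\rho=0$, so that every $\varepsilon<1$ is allowed, with $\mu_i^*=\kappa^i$.

## 6 Conclusions

Feeding forward neighbors' accelerations around a cycle creates an algebraic loop that adaptation can make singular, even while the Lyapunov function decreases. For smooth time-invariant controllers that use the averaged acceleration and must work from every initial state, the exact relative inertia margin on a rooted graph is $(1-\rho)/(1+\rho)$. The torque law of [1] attains this margin, together with the least possible amplification, once its estimator is replaced by (9). With separate accelerations, no message-free protocol works on all rooted graphs, whereas one exchanged scalar removes the need for any inertia bound. The exact margin for uncertainty sets of arbitrary shape remains open.
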